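# Beyond $1-1/e$: Tight Limits on Adaptive Submodular Maximization in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2020) showed that a monotone adaptive submodular function on $n$ items can be maximized to within $1-1/e-\epsilon$ under a cardinality constraint $k$, with a number of value oracle queries linear in $n$. Passing $1-1/e$ with polynomially many queries requires extra items, and the adaptive greedy policy reaches $1-\epsilon$ with about $k\ln(1/\epsilon)$ items. We show that linear-time policies need exponentially more. For every constant $s\ge1$, a policy with $sn$ queries needs $\Theta(k\,\epsilon^{-1/\lfloor s\rfloor})$ items to reach $1-\epsilon$. The lower bound holds for randomized policies that know the prior, have unlimited computation, and may query hypothetical partial realizations. It also holds under pointwise submodularity. As a consequence, no policy with $O(n)$ queries approximates minimum-cost adaptive submodular cover within $n^{1-\delta}$, for any fixed $\delta>0$, even on instances where greedy has ratio $O(\log n)$.

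## 1. Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint to within $1-1/e$ (Nemhauser et al. 1978). No algorithm with polynomially many queries achieves a better constant (Nemhauser and Wolsey 1978). Random sampling reduces the $O(nk)$ queries of greedy to $O(n\log\frac1\epsilon)$ at a loss of $\epsilon$ (Mirzasoleiman et al. 2015), and deterministic linear-time algorithms followed (Kuhnle 2021, Li et al. 2022). For ratios that greedy attains, the published lower bounds we know against randomized algorithms are at most linear (Kuhnle 2021, Li et al. 2022, Peng and Rubinstein 2025). A recent $\Omega(n^{4/3})$ bound applies to deterministic algorithms with ratio exactly $1-1/e$ (arXiv:2612.21633).

In the adaptive problem of Golovin and Krause (2011), selecting an item reveals its random state, and later choices may depend on that state. After $\ell$ selections, their greedy policy has a $1-e^{-\ell/k}$ fraction of the utility of the best policy with $k$ items. Tang (2020) recovers the case $\ell=k$, up to $\epsilon$, in linear time. His Adaptive Stochastic Greedy policy can also be run for longer: with samples of size $n/k$, it reaches $1-\epsilon$ using $O(k\log\frac1\epsilon)$ items and $O(n\log\frac1\epsilon)$ queries. We ask how far the ratio can be pushed when the number of queries per item stays bounded.

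**Our contributions.** Fix a real $s\ge1$ and let $r=\lfloor s\rfloor$.

- A policy that makes $sn$ queries in expectation and achieves ratio $1-\epsilon$ must select $\Omega(k\epsilon^{-1/r})$ items (Theorem 2). In particular, the dependence on $\epsilon$ in the query count above cannot be removed.
- Such a query budget allows only an $\Omega(n^{1-\delta})$ approximation ratio for minimum-cost cover (Theorem 3). Selecting every item already gives ratio $n$.
- A variant of Adaptive Stochastic Greedy reaches $1-\epsilon$ with $rn$ queries and $2rk\epsilon^{-1/r}$ items (Theorem 4). The exponent $1/\lfloor s\rfloor$ is therefore exact. For example, $1.99n$ queries are no better than $n$, while $2n$ queries reduce the number of items from $\Theta(k/\epsilon)$ to $\Theta(k/\sqrt\epsilon)$.

The closest earlier trade-offs concern other resources. Chakrabarti and Wirth (2016) obtain the factor $\epsilon^{-1/r}$ for partial set cover with $r$ streaming passes and limited memory. Norouzi-Fard et al. (2016) obtain $O(1/\epsilon)$ in one pass for submodular cover. Agarwal et al. (2019) and Ghuge et al. (2021) prove polynomial trade-offs for stochastic cover with few rounds of observation. These lower bounds do not apply here, because our policies have unlimited memory and unlimited rounds and can simulate future observations. Our construction borrows the layered structure of pointer chasing (see Nisan and Wigderson 1993) and uses secret sharing (Shamir 1979) to limit what simulation can reveal.

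## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$.

### 2.1 Items and States

Let $E$ be a set of $n$ items. A *realization* $\phi$ assigns a state to each item, and $\Phi$ is a random realization drawn from a known prior. A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$. We write $\phi\sim\psi$ if $\phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered. The utility of a set $S$ under $\phi$ is $f(S,\phi)\ge0$, and
$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$

### 2.2 Policies and Problem Formulation

A policy $\pi$ selects items one at a time and observes their states. Let $E(\pi,\phi)$ be the set it selects under $\phi$, and let $f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$. Let $\pi^{opt}$ be a deterministic policy maximizing $f_{avg}$ among those that always select at most $k$ items. We say that $\pi$ *achieves ratio* $1-\epsilon$ if $f_{avg}(\pi)\ge(1-\epsilon)f_{avg}(\pi^{opt})$. The policy $\pi$ itself may select more than $k$ items.

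We use the value oracle of Tang (2020).

**Definition 1 (Oracle Policy).** An oracle policy knows $E$, $k$ and the prior, but not $f$. It may use random coins and unlimited computation. A *query* $(e,\psi)$ returns $\Delta(e\mid\psi)$, where $\psi$ need not agree with anything the policy has observed.

In the lower bounds we also report the current utility to the policy, free of charge, after each selection.

### 2.3 Adaptive Submodularity and Monotonicity

**Definition 2 (Golovin and Krause 2011).** The function $f$ is *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ always. It is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$. It is *pointwise submodular* if $f(\cdot,\phi)$ is submodular for every $\phi$.

The following inequality comes from their analysis of greedy.

**Lemma 1 (Golovin and Krause 2011).** *Let $f$ be adaptive monotone and adaptive submodular, and let $\Psi$ be the final partial realization of a policy $\pi$. Then*
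$$f_{avg}(\pi^{opt})-f_{avg}(\pi)\le\mathbb E\Big[\sum_{o\in E(\pi^{opt},\Phi)}\Delta(o\mid\Psi)\Big].$$

Indeed, running $\pi^{opt}$ after $\pi$ yields at least $f_{avg}(\pi^{opt})$, and each item $o$ that it adds has conditional marginal utility at most $\Delta(o\mid\Psi)$.

## 3. Hard Instances for Linear-Time Policies

The instances consist of *chains*, each a sequence of $r+1$ small tuples of items called *keys*. Selecting a key earns most of the remaining utility of its chain, and the states of its items determine the next key. Until then, the next key is hidden by a small marginal utility that all items share. That marginal utility disappears only after $T$ selections. A policy therefore has to choose between scanning nearly all items once per key and selecting $T$ items.

Hypothetical queries complicate this picture, since a simulated realization with $T$ items tests keys of all levels at once. We use many chains and show that at least one of them escapes every such shortcut.

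### 3.1 Construction

Fix a real $s\ge1$ and an integer $c\ge2$. Define the constants
$$r=\lfloor s\rfloor,\qquad L=r+1,\qquad \gamma=\frac{L-s}{4L},\qquad \theta=\frac{\gamma^c}{2},\qquad M=\Big\lceil\frac{2\theta^{-L^2}}{\gamma}\Big\rceil .$$
Let $n$ and $T$ be integers with
$$2\le T\le\tfrac{\gamma}{2}\,n^{1-1/c},\tag{1}$$
and put $N=\lceil2ML^2n^{c+1}/\gamma\rceil$. The ground set is $E=\mathbb Z_n$. A *key* is a tuple $K\in\mathbb Z_n^c$. We write $K\subseteq S$ if all its entries lie in $S$.

**The prior.** For every $i\in[M]$, $j\in[L-1]$ and key $K$, draw an independent uniform *secret*
$$\sigma(i,j,K)=(\ell,u)\in[N]\times(\mathbb Z_n^c)^L .$$
We call $\ell$ its *label* and $u[1],\dots,u[L]$ its *shifts*. Encode the secret in a sufficiently large finite field with more than $n$ elements, and share it twice with fresh randomness:

1. Draw a uniform polynomial of degree less than $T$ whose constant term is the secret. Each item receives the value at its own nonzero point.
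2. The distinct entries of $K$ receive uniform field elements, conditioned on summing to the secret.

The state of an item is the list of its shares. Say that $S$ *unlocks* $\sigma(i,j,K)$ if $|S|\ge T$ or $K\subseteq S$. In that case the states of $S$ determine the secret. Otherwise the secret remains uniform given the states of $S$ and all other secrets. The prior is public and is the same for all instances in the family.

**The keys.** An *address of level* $j\in[L]$ is a sequence $(K_1,\ell_1,\dots,K_{j-1},\ell_{j-1})$ of keys and labels. An instance is specified by $M$ *tables* $H_1,\dots,H_M$, each of which assigns a key to every address. Given a realization, chain $i$ has keys $K_1,\dots,K_L$ defined recursively by
$$a_j=(K_1,\ell_1,\dots,K_{j-1},\ell_{j-1}),\qquad K_j=H_i(a_j)+\sum_{l<j}u_l[j],\tag{2}$$
where $(\ell_l,u_l)=\sigma(i,l,K_l)$.

Let $\psi$ have domain $S$. Level $j$ of the chain is *open* in $\psi$ if $|S|\ge T$ or $K_1,\dots,K_{j-1}\subseteq S$. The open levels, their addresses and their keys are determined by $\psi$ and $H_i$.

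**The utility.** Put $U_j=c^2((c^2+2)T)^{L-j}$ for $j\in[L]$, and $U_{L+1}=0$. Let
$$W_L=1,\qquad W_j=TU_{j+1}\ \ (j<L),\qquad C_j=c^2\sum_{l>j}W_l .$$
For a set $S$, let $x_j$ be the number of coordinates of $K_j$ whose entries lie outside $S$. Let $J$ be the least $j$ with $x_j>0$. The *residual* of chain $i$ is $0$ if there is no such $j$, and otherwise it is
$$R_i(S,\phi)=\begin{cases}W_Jx_J^2+C_J+\big(2(T-|S|)-1\big)U_{J+1}, & |S|<T,\\[2pt] \sum_{j}W_jx_j^2, & |S|\ge T.\end{cases}\tag{3}$$
The number $Q=\sum_iR_i(\emptyset,\phi)$ depends neither on $\phi$ nor on the tables. We set
$$f(S,\phi)=Q-\sum_{i\in[M]}R_i(S,\phi).$$
For given tables, $f(S,\phi)$ is an integer determined by the states of $S$. It equals $Q$ exactly when $S$ contains all keys of all chains.

The next lemma is proved in the Appendix.

**Lemma 2.** *For all tables, $f$ is nonnegative, monotone for every realization, pointwise submodular and adaptive submodular. Moreover, $Q\le c^2M((c^2+2)T)^r$.*

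### 3.2 Analysis

**Theorem 1.** *For all tables, some policy always reaches utility $Q$ with at most $cLM$ items. Now let the table entries be independent and uniform, and let an oracle policy make at most $sn$ queries in expectation. With probability at least $\gamma$, its first $T-1$ selections (or all of them, if it makes fewer) have utility at most $Q-1$.*

*Proof:* A policy that knows the tables selects $K_1$, computes $K_2$ from the observed states, and continues in this way for each chain. This proves the first claim.

For the second claim, let $q=\lceil(1-2\gamma)n\rceil\le n$. Stop the oracle policy when it halts, when it is about to make its $T$-th selection, or when it is about to make query number $Lq+1$. An *action* is a query or a selection. Each action has an associated partial realization: the queried one, or the one observed just after the selection. Divide the actions into at most $L$ *batches* by starting a new batch just before queries $q+1,2q+1,\dots$

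For the analysis we keep a record of *disclosed* table entries, which is initially empty. Consider an action whose partial realization has domain $S$. It *exposes* chain $i$ if some open key $K$ of that chain has an undisclosed address and one of the following holds:

- the action is a query about an item that occurs in $K$;
- the action is a query with $|S|<T$ and $K\subseteq S$;
- the action is a selection and some entry of $K$ lies in $S$.

When a chain is exposed, we disclose its whole table. At the end of each batch, we disclose every entry whose address was open in some action of the batch. Thus the disclosed addresses are always closed under taking prefixes.

We use three lemmas.

**Lemma 3.** *If a chain is still unexposed after an action, its contribution to the oracle's answer or to the reported utility is determined by the action and the disclosed entries.*

*Proof:* Follow (2) through the open levels until an undisclosed address appears. All earlier keys can be computed from the record, and all later addresses are undisclosed.

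For a query $(e,\psi)$ we may assume $e\notin S$. Let $\mu_j$ be the multiplicity of $e$ in $K_j$. If $|S|\ge T$, the contribution is $\sum_jW_j\mu_j(2x_j-\mu_j)$, and $\mu_j=0$ at every undisclosed address.

Now consider any action with $|S|<T$. If all open addresses are disclosed, we know all open keys. Otherwise the first undisclosed key is not contained in $S$, so it is $K_J$ and we know $J$. In this case a selection has $x_J=c$, and a query has $\mu_J=0$. This determines (3) for a selection. For a query, it determines the change in $W_Jx_J^2$ and whether $e$ completes $K_J$.

The remaining part of the answer depends only on the conditional distribution of $K_{J+1},\dots,K_L$ given $\psi$. The set $S$ does not unlock $\sigma(i,J,K_J)$. Hence, in (2), each of these keys receives its own fresh uniform shift $u_J[j]$. They are therefore independent and uniform, whatever the table is. $\Box$

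**Lemma 4.** *The probability that all $M$ chains are exposed is at most $\gamma/2$.*

*Proof:* Fix $\Phi$ and the policy's coins, so that only the tables are random. By Lemma 3, the record of exposures and disclosures determines the next action. What is then recorded about chain $i$ depends only on $H_i$ and the previous record. Consequently the tables are independent given the record, and each is conditioned only on what was recorded about its own chain. At the start of a batch, everything recorded about an unexposed chain follows from its disclosed entries. Its other entries are then independent and uniform.

Consider such a chain, and fix a possible sequence of actions for the batch. Reveal the table level by level. Given the entries below level $j$, each action either does not open level $j$, or specifies its address and its total shift in (2).

The first exposure rule forbids, for each query, one value in each coordinate of one entry. All selections that open level $j$ specify the same address and shift, so the third rule forbids at most $T-1$ values in each coordinate of one entry. Let $y_an$ be the resulting bound on the number of forbidden values per coordinate at the undisclosed address $a$. By (1),
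$$\sum_ay_a\le\frac{q+T-1}{n}\le1-\gamma .$$
All forbidden values are therefore avoided with probability at least
$$\prod_a(1-y_a)^c\ge\Big(1-\sum_ay_a\Big)^c\ge\gamma^c .$$
The second rule applies with probability at most $q(T/n)^c\le\gamma^c/2$, again by (1). So level $j$ causes no exposure with conditional probability at least $\theta$, and the chain survives the fixed sequence with probability at least $\theta^L$.

We return to the adaptive sequence of actions. Let $h_i(t)$ be the probability, given the record, that action $t$ exposes the as yet unexposed chain $i$. Define
$$Y_i(t)=\prod_{t'\le t}\frac1{1-h_i(t')}$$
while chain $i$ is unexposed, and $Y_i(t)=0$ afterwards. Within a batch, the product of the factors $1-h_i(t')$ is the probability of surviving the actions taken so far, regarded as a fixed sequence. It is thus at least $\theta^L$, and so $Y_i\le\theta^{-L^2}$ throughout.

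Each $Y_i$ is a martingale starting at $1$. By conditional independence of the tables, so is $Y_iY_{i'}$ for $i\ne i'$. At the end of the run, $Z=\sum_iY_i$ therefore has mean $M$ and variance at most $\sum_i\mathbb E[Y_i^2]\le M\theta^{-L^2}$. Chebyshev's inequality gives
$$\Pr[Z=0]\le\theta^{-L^2}/M\le\gamma/2 .\qquad\Box$$

Call a query $(e,\psi)$ a *guess* if $\psi$ unlocks some secret and assigns it its true label, although the set selected so far does not unlock that secret. Given the tables, the coins and the observed states, every such true label is uniform on $[N]$. There are at most $Ln$ queries and $MLn^c$ secrets, so
$$\Pr[\text{a guess occurs}]\le ML^2n^{c+1}/N\le\gamma/2 .\tag{4}$$

**Lemma 5.** *Suppose that no guess occurs and that a chain is never exposed. Then, throughout batch $b$, the selected set does not contain all of its true keys $K_1,\dots,K_b$.*

*Proof:* We use induction on $b$, and first show that the true address $a_b$ is undisclosed during batch $b$. This is clear for $b=1$. For $b>1$, the induction hypothesis says that one of $K_1,\dots,K_{b-1}$ was incomplete during all earlier batches. Hence no earlier selection opened level $b$. An earlier query that opened the address $a_b$ would have assigned the true label to the secret of that incomplete key, so it would have been a guess.

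Now suppose that a selection in batch $b$ completed $K_1,\dots,K_b$. Then $K_b$ would be open, would have an undisclosed address, and would meet the selected set. This would expose the chain. $\Box$

We can now finish the proof of the theorem. Since $s=L(1-4\gamma)$, Markov's inequality shows that the policy makes more than $Lq$ queries with probability at most
$$\frac{1-4\gamma}{1-2\gamma}\le1-2\gamma .$$
By Lemma 4 and (4), with probability at least $\gamma$ it makes at most $Lq$ queries, makes no guess, and leaves a chain unexposed. In that event we stopped it because it halted or had made $T-1$ selections. By Lemma 5 some key is incomplete, so the utility is at most $Q-1$. $\Box$

## 4. Lower Bounds for Maximization and Cover

Both theorems in this section hold even if the policy only has to work on functions that are adaptive monotone, adaptive submodular and pointwise submodular.

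**Theorem 2.** *For every $s\ge1$ there are $\kappa,\epsilon_0,k_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$, all $k\ge k_0$ and infinitely many $n$. If an oracle policy achieves ratio $1-\epsilon$ with at most $sn$ expected queries on every instance, then on some instance it selects at least $\kappa\,k\,\epsilon^{-1/\lfloor s\rfloor}$ items in expectation.*

*Proof:* Take $c=2$, $k_0=2LM$ and
$$T=\Big\lfloor\frac16\Big(\frac{\gamma}{16M\epsilon}\Big)^{1/r}\Big\rfloor .$$
Choose $\epsilon_0$ so that $T\ge2$. By Lemma 2, $Q\le4M(6T)^r\le\gamma/(4\epsilon)$.

Let $p=\lfloor k/k_0\rfloor$ and let $n_0\ge4T^2/\gamma^2$ be any integer. Take $p$ independent random instances from Section 3 on disjoint sets of $n_0$ items, and add their utilities. The sum retains the properties in Lemma 2. It has $n=pn_0$ items, and $f_{avg}(\pi^{opt})=pQ$.

Suppose that the policy selects at most $\gamma Tk/(4k_0)$ items in expectation on every instance. Choose one of the $p$ copies uniformly and simulate the others. The answer to a query depends only on the copy containing the queried item, so this gives an oracle policy for the chosen copy. In expectation it makes at most $sn_0$ queries. Since $p\ge k/(2k_0)$, it makes at most $\gamma T/2$ selections in expectation.

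By Markov's inequality, it selects $T$ or more items with probability at most $\gamma/2$. By Theorem 1, it therefore ends with utility at most $Q-1$ with probability at least $\gamma/2$. Hence on some instance the original policy has ratio at most $1-\gamma/(2Q)\le1-2\epsilon$, a contradiction. So on some instance it selects more than
$$\frac{\gamma T}{8LM}\,k=\Omega\big(k\,\epsilon^{-1/r}\big)\tag{5}$$
items in expectation. $\Box$

*Remark:* Bound (5) is explicit, so $s$ may grow with $1/\epsilon$. For $s=r+\frac12$ we have $\gamma=1/(8L)$ and $M=\exp(O(L^2\log L))$. Put $\lambda=\ln(1/\epsilon)$ and let $r$ be a small constant multiple of $(\lambda/\ln\lambda)^{1/3}$. Then (5) exceeds $k\exp(\lambda^{2/3})$ for small $\epsilon$. Thus reaching $1-\epsilon$ with $k\cdot\mathrm{polylog}(1/\epsilon)$ items takes $\Omega\big(n(\lambda/\ln\lambda)^{1/3}\big)$ queries.

In *minimum-cost adaptive submodular cover* with unit costs, a policy must always reach the maximum utility $Q$, and its cost is the expected number of selected items. Suppose that the utility is integer valued, monotone, adaptive submodular and determined by the observed states, as ours is. Then greedy is a $4(1+\ln Q)$-approximation (Al-Thani et al. 2022).

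**Theorem 3.** *Fix $s\ge1$ and $\delta>0$. Every oracle policy for minimum-cost adaptive submodular cover that makes at most $sn$ expected queries has approximation ratio $\Omega(n^{1-\delta})$. This holds already for unit costs and $Q=O(n^{\lfloor s\rfloor})$.*

*Proof:* Take $c=\max\{2,\lceil1/\delta\rceil\}$ and the largest $T$ allowed by (1). Then $T=\Omega(n^{1-\delta})$, and Lemma 2 gives $Q=O(n^r)$. By Theorem 1, the optimal cost is at most the constant $cLM$, while the policy has cost at least $\gamma T$ on some instance. $\Box$

## 5. A Matching Linear-Time Policy

The upper bound is attained by Adaptive Stochastic Greedy with samples drawn without replacement. We call this policy $\pi^{mp}$ (Algorithm 1). Each pass splits the items into $m$ random groups and takes the best item of each group in turn. Random groups of this kind are also used in random-order streaming (Agrawal et al. 2019). The point here is that one pass shrinks the gap to the optimum by a factor of order $m/k$.

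**Algorithm 1** Multi-Pass Stochastic Greedy $\pi^{mp}$

1. Set $\psi\leftarrow\emptyset$.
2. Repeat $r$ times:
   - Assign each unselected item independently and uniformly to one of the groups $S_1,\dots,S_m$.
   - For $t=1,\dots,m$, if $S_t\neq\emptyset$, query $\Delta(e\mid\psi)$ for all $e\in S_t$. Select a maximizer, breaking ties by a fixed order, and add its state to $\psi$.

**Theorem 4.** *Let $f$ be adaptive monotone and adaptive submodular. The policy $\pi^{mp}$ makes at most $rn$ queries, selects at most $rm$ items, and achieves ratio*
$$1-\Big(1+\frac{m+1}{2k}\Big)^{-r}.$$
*In particular, $m=\lfloor2k\epsilon^{-1/r}\rfloor$ gives ratio $1-\epsilon$ with at most $2rk\epsilon^{-1/r}$ items.*

*Proof:* A pass queries each item at most once and selects at most $m$ items. For the ratio we need one lemma.

**Lemma 6.** *Fix $\Phi$ and the history before a pass. Let $G$ be the sum of the queried marginal utilities of the items selected in the pass, and let $\Psi$ be the partial realization at its end. Then every item $o$ satisfies $\mathbb E[\Delta(o\mid\Psi)]\le\frac2{m+1}\mathbb E[G]$.*

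*Proof:* We may assume that $o$ is unselected before the pass. Let $\tau$ be the index of its group. Consider the auxiliary pass in which $o$ is deleted and all other assignments are kept. Let $g_t$ be the marginal utility selected at its step $t$, with $g_t=0$ for an empty group. The index $\tau$ is uniform and independent of the auxiliary pass, and the two passes agree before step $\tau$.

If $o$ is selected, then $\Delta(o\mid\Psi)=0$. Otherwise its marginal utility at step $\tau$ is at most $g_\tau$, and it cannot increase later. Hence
$$\mathbb E[\Delta(o\mid\Psi)]\le\frac1m\sum_{t}\mathbb E[g_t].\tag{6}$$

The sequence $\mathbb E[g_t]$ is nonincreasing. To see this, condition on the first $t-1$ auxiliary groups. Groups $t$ and $t+1$ then have the same distribution, and marginal utilities can only decrease between steps $t$ and $t+1$.

At every step $t\le\tau$, the real pass selects marginal utility at least $g_t$. Chebyshev's sum inequality now gives
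$$\mathbb E[G]\ge\sum_t\frac{m-t+1}{m}\,\mathbb E[g_t]\ge\frac{m+1}{2m}\sum_t\mathbb E[g_t].$$
Combining this with (6) proves the lemma. $\Box$

Let $\Gamma_j$ be $f_{avg}(\pi^{opt})$ minus the expected utility after $j$ passes. The unconditional expectation of $G$ in pass $j$ is $\Gamma_{j-1}-\Gamma_j$. For fixed $\Phi$, the set $E(\pi^{opt},\Phi)$ is fixed and has at most $k$ items. Lemmas 1 and 6 therefore give
$$\Gamma_j\le\frac{2k}{m+1}\,(\Gamma_{j-1}-\Gamma_j).$$
So $\Gamma_j\le(1+\frac{m+1}{2k})^{-1}\Gamma_{j-1}$. The theorem follows because $\Gamma_0\le f_{avg}(\pi^{opt})$. $\Box$

## 6. Conclusion

With $sn$ queries, the number of items needed for ratio $1-\epsilon$ is $\Theta(k\epsilon^{-1/\lfloor s\rfloor})$, where the constants depend only on $s$. Linear-time policies thus keep pace with adaptive greedy near $1-1/e$ but not near $1$, and they lose its guarantee for minimum-cost cover almost entirely.

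Three questions remain. First, the number of queries needed with $O(k\log\frac1\epsilon)$ items is only located between roughly $n\log^{1/3}\frac1\epsilon$ and $n\log\frac1\epsilon$. Second, our instances have correlated states, and we do not know whether the bound holds for independent states or for the fully adaptive submodular functions of Tang (2020). Third, the bound concerns the single-item oracle of that paper. An oracle that evaluates whole sets would find our keys by binary search, so that model needs a separate study.

## 7. Appendix

### 7.1 Proof of Lemma 2

We treat one chain and omit its index. Downward induction gives $C_j\le U_{j+1}$. Indeed, $C_L=0$ and $C_{L-1}=c^2=U_L$, and for $j<L$ we have
$$C_{j-1}=c^2W_j+C_j\le(c^2T+1)U_{j+1}\le U_j .$$
It follows that $R(S,\phi)\le U_J$. For $J=L$ the residual is at most $c^2=U_L$. For $J<L$ it is at most
$$c^2W_J+C_J+(2T-1)U_{J+1}\le(c^2+2)TU_{J+1}=U_J .$$
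In particular $Q\le MU_1$, which is the stated bound.

Write $\partial(e,S,\phi)=R(S,\phi)-R(S\cup\{e\},\phi)$. We show that $\partial\ge0$ and that
$$\partial(e,S,\phi)\ge\partial(e,S',\phi')\tag{7}$$
whenever $S\subsetneq S'$, $e\notin S'$, and $\phi$ and $\phi'$ agree on $S$. These two facts imply the lemma:

- From $\partial\ge0$ and $f(\emptyset,\phi)=0$ we get monotonicity and nonnegativity.
- Taking $\phi'=\phi$ in (7) gives pointwise submodularity.
- Averaging (7) over $\phi\sim\psi$ and $\phi'\sim\psi'$ gives adaptive submodularity for $e\notin\mathrm{dom}(\psi')$. For all other items, $\Delta(e\mid\psi')=0$.

If $|S|\ge T$, then $\phi$ and $\phi'$ have the same keys. We have $\partial=\sum_jW_j\mu_j(2x_j-\mu_j)$, where $\mu_j\le x_j$ is the multiplicity of $e$ in $K_j$. This is nonnegative and does not increase as the set grows. If $S$ contains all keys, both sides of (7) vanish.

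Otherwise $|S|<T$, and the level $J$ of $S$ and the keys $K_1,\dots,K_J$ are the same under $\phi$ and $\phi'$. Keep this $J$ fixed. Put $d=U_{J+1}$, and let $\mu$ be the multiplicity of $e$ in $K_J$. For $X\supseteq S$, under either realization, write
$$R(X)=W_J\,x_J(X)^2+D(X).$$
Adding $e$ lowers the first term by $W_J\mu(2x_J(X)-\mu)$. This amount is nonnegative and does not increase with $X$.

Call $X$ *active* if $|X|<T$ and $x_J(X)>0$. For active $X$,
$$D(X)=C_J+\big(2(T-|X|)-1\big)d\le2Td .$$
For all other $X\supseteq S$ we have $0\le D(X)\le d$, and $D(X)\le C_J$ if $|X|\ge T$. So when $e$ is added to an active set $X$, the drop in $D$ is as follows:

- (a) If $|X|=T-1$, the drop lies in $[d,2d]$.
- (b) If $|X|\le T-2$ and $e$ does not complete $K_J$, the drop is $2d$.
- (c) If $|X|\le T-2$ and $e$ completes $K_J$, the drop lies in $[D(X)-d,\,D(X)]$, and $D(X)-d\ge2d$.

The set $S$ is active, so its drop is at least $d$. This proves $\partial\ge0$. It also proves (7) when $S'$ is not active, since the drop at $S'$ is then at most $d$.

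If $S'$ is active, then $|S|\le T-2$ and the drop at $S$ is at least $2d$. This proves (7) unless $S'$ is in case (c), where the drop at $S'$ is at most $D(S')$. Two possibilities remain.

If $S$ is also in case (c), its drop is at least $D(S)-d\ge D(S')$.

If $S$ is in case (b), then $x_J(S')=\mu\ge1$ and $x_J(S)\ge\mu+1$. The first term then drops by at least $2W_J$ more at $S$ than at $S'$. Since $2W_J\ge2Td\ge D(S')$, inequality (7) holds here too. $\Box$
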